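# The best way to cut rectangular items into squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a set of rectangular items with integer sides, we consider the problem of cutting from them axis-parallel squares, of arbitrary real sizes, so as to cover the largest area with a prescribed total side length. We prove that, for every value of this length, the optimum is obtained greedily from the squares of Euclid's algorithm, which Dell'Amico, Martello and Vigo used to relax the non-oriented two-dimensional bin packing problem. The optimal side lengths are unique. Among the cuttings that leave no waste, Euclid's one also minimizes the sum of the $p$th powers of the sides for $1\le p<2$ and maximizes it for $p>2$, whereas it can be arbitrarily bad for $0\le p<1$. We deduce a lower bound for bin packing and sharp inequalities for networks of unit resistors. We also prove that Euclid's algorithm gives an array that majorizes all nonnegative arrays with the same constant row and column sums.

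*Keywords:* Cutting and packing; Euclid's algorithm; Square tiling; Lower bound; Majorization

## 1. Introduction

Given $n$ rectangular *items* of width $w_j$ and height $h_j$ $(j=1,\dots,n)$, the *non-oriented two-dimensional bin packing problem*, 2BP|R|F, asks for the fewest $W\times H$ *bins* that can hold them, when rotation by 90° is allowed. Dell'Amico, Martello and Vigo [4] relaxed it through a procedure, CUTSQ, which repeatedly cuts from each item the largest possible square. This is Euclid's algorithm. They chose it because large squares help their bound, and they pointed out that other cuttings may use fewer squares. The choice suggests a question: *is there an objective under which this cutting is the best one, for every item and against every other cutting?*

The number of squares is not such an objective. Kenyon [9] showed that, for coprime $w>h$, a $w\times h$ rectangle can be tiled with fewer than $w/h+C\log h$ squares, where $C$ is an absolute constant. Euclid's algorithm uses $h+1$ squares when $w=h+1$.

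The only positive result we know concerns total side length: a tiling by integer squares has total side length at least $w+h-\gcd(w,h)$, and Euclid's tiling attains this value. We recall this as a problem of the 2001 Chinese high school mathematics league, and from Bass's discussion of cake sharing [1]. A stronger statement is due to Loukaki [10] and to Etkind and Lev [5]: a nonnegative $h\times w$ array with row sums $w$ and column sums $h$ has at least $w+h-\gcd(w,h)$ nonzero entries, and Euclid's algorithm gives an array attaining the bound.

Our main result is that the greedy cutting is optimal at every moment of its execution. For each budget on the total side length (equivalently, on the total perimeter), no family of axis-parallel squares cut from the items covers more area. The known result on tilings is the case in which the whole area must be covered. In the next section we prove the theorem, and we determine the nonnegative exponents $p$ for which CUTSQ optimizes the sum of the $p$th powers of the sides. In Section 3 we apply CUTSQ to the bin as well as to the items, and obtain a lower bound for 2BP|R|F. In Section 4 we treat resistor networks, and we strengthen the theorem of [5,10] from the number of nonzero entries to every concave function of the entries.

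Throughout, item and bin sizes are positive integers, with $w_j\ge h_j$ and $W\ge H$, while the squares of a cutting may have real sides. We run CUTSQ to completion, so we keep the unit squares, which are discarded in [4]. We write $x^+=\max\{x,0\}$, and $|X|$ for the length of a set $X$ of reals.

## 2. Optimal cuttings

Let $E(w,h)=E(h,w)$ be the multiset of the sides produced by CUTSQ on a $w\times h$ rectangle:

$$E(w,0)=\emptyset,\qquad E(w,h)=\{h\}\cup E(w-h,h)\quad (w\ge h>0).$$

By induction, its elements add up to $w+h-\gcd(w,h)$. For $t\ge0$ let

$$\Phi_t(w,h)=\sum_{e\in E(w,h)}e\,(e-t)^+,\qquad \lambda_t(w,h)=\sum_{e\in E(w,h),\ e>t}e. \tag{1}$$

Suppose that $w\ge h>t$, and stop the procedure when all squares of side greater than $t$ have been cut. The residual rectangle is $a\times b$ with $a>t\ge b\ge0$, where $a$ is the side of the last square cut. These squares have area $wh-ab$ and total side length $w+h-a-b$. Hence

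$$\Phi_t(w,h)=(w-t)(h-t)+(a-t)(t-b)\ \ge\ (w-t)(h-t). \tag{2}$$

Our proof deletes vertical strips from a packing, and this may disconnect some squares. We therefore work with a larger class of cuttings.

**Definition 1.** A *scattered square* of side $s>0$ in a $w\times h$ rectangle is a set $X\times Y$, where $X\subseteq[0,w)$ and $Y\subseteq[0,h)$ are finite unions of intervals of the form $[\alpha,\beta)$, and $|X|=|Y|=s$. A *cutting* of a rectangle is a finite family of disjoint scattered squares in it. A cutting of an instance consists of a cutting of each item. Its *length* is the sum of its sides, and its *area* is the sum of their squares. It is *complete* if its area equals that of the items.

Every packing of ordinary axis-parallel squares becomes a cutting once the top and right edges of the squares are removed. The optimal cuttings found below consist of ordinary squares, so they are optimal in both classes.

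For fixed $t>0$, let $\psi$ be the function of period $t$ given by $\psi(x)=x(t-x)$ for $0\le x\le t$. We use it to strengthen a linear inequality, as is done with periodic subadditive functions in integer programming (see Gomory and Johnson [7]).

**Lemma 2.** *The function $\psi$ is even, and $0\le\psi(x)\le\min\{t^2/4,\ t|x|\}$. Moreover, $\psi(x+y)\le\psi(x)+\psi(y)$, with strict inequality unless $x$ or $y$ is a multiple of $t$.*

**Proof.** The first statement is immediate. For the second we may take $x,y\in[0,t)$. Then $\psi(x)+\psi(y)-\psi(x+y)$ equals $2xy$ if $x+y\le t$, and $2(t-x)(t-y)$ otherwise. □

The next lemma is the core of the paper. The usual proof of the bound $w+h-\gcd(w,h)$ distinguishes whether or not some square has the full height of the rectangle. Here we must also handle squares of nearly full height, and we do so by an exchange argument.

**Lemma 3.** *Let $t>0$, let $w,h\ge0$ be integers, and let $S$ be a cutting of the $w\times h$ rectangle, with sides $s_1,\dots,s_r$. Then*

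$$F(S):=\sum_i s_i(s_i-t)+\psi\Big(\sum_i s_i-\lambda_t(w,h)\Big)\ \le\ \Phi_t(w,h). \tag{3}$$

*If equality holds, then the sides of $S$ that exceed $t$ are, with multiplicities, the elements of $E(w,h)$ that exceed $t$.*

**Proof.** We use induction on $w+h$, and we may assume $w\ge h$.

Deleting a square of side $s\le t$ raises the first term of $F$ by $s(t-s)=\psi(s)$. By Lemma 2, it lowers the second term by at most $\psi(s)$. It is thus enough to prove both statements when all sides exceed $t$.

If $S$ is empty, then, with the sums taken over the elements $e>t$ of $E(w,h)$,

$$F(S)=\psi\Big(\sum e\Big)\le\sum\psi(e-t)\le\sum t(e-t)\le\Phi_t(w,h).$$

The last inequality is strict unless there is no such element. This settles, in particular, the case $h\le t$, which includes the base of the induction.

Now let $S$ consist of the sets $X_i\times Y_i$, with $s_1=\max_i s_i>t$, and put $c=h-s_1\ge0$. For $x\in[0,w)$ let $I(x)=\{i: x\in X_i\}$, and let $N(x)$ be its cardinality. The sets $Y_i$, $i\in I(x)$, are disjoint, so

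$$\sum_{i\in I(x)}s_i\le h. \tag{4}$$

*Case 1: $c\ge t$.* Here $h>2t$. For every $x$ we have $\sum_{i\in I(x)}(s_i-t)\le h-2t$. This is trivial if $N(x)=0$, follows from $s_1\le h-t$ if $N(x)=1$, and follows from (4) if $N(x)\ge2$. Integrating over $x$ gives $\sum_i s_i(s_i-t)\le w(h-2t)$. By Lemma 2 and (2),

$$F(S)\le w(h-2t)+\frac{t^2}{4}<w(h-2t)+t(w-h)+t^2=(w-t)(h-t)\le\Phi_t(w,h).$$

*Case 2: $c<t$.* We enlarge the first square to side $h$, at the expense of the others, and then remove it.

For $i\ne1$ we have $s_1+s_i>h$. Hence $Y_i$ meets $Y_1$, and $X_i\cap X_1=\emptyset$. Since $w-s_1\ge c$, we can choose a finite union of half-open intervals $Z\subseteq[0,w)\setminus X_1$ with $|Z|=c$. For $i\neq1$ let $z_i=|X_i\cap Z|$, so that $z_i\le c<s_i$. Replace $X_i$ by $X_i\setminus Z$, and replace $Y_i$ by a subset of length $s_i-z_i$. Discard the first square, delete $X_1\cup Z$ from $[0,w)$, and close the gaps. We obtain a cutting $S'$ of the $(w-h)\times h$ rectangle, with sides $s_i-z_i$ $(i\ne1)$. Below, $F(S')$ refers to this smaller rectangle.

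Since $h>t$, we have

$$\lambda_t(w,h)=h+\lambda_t(w-h,h),\qquad \Phi_t(w,h)=h(h-t)+\Phi_t(w-h,h).$$

The arguments of $\psi$ in $F(S)$ and $F(S')$ therefore differ by $y=\sum_{i\neq1} z_i-c$. By Lemma 2,

$$F(S)\le h(h-t)+F(S')-\big(D-\psi(y)\big), \tag{5}$$

where

$$\begin{aligned}
D&=h(h-t)-s_1(s_1-t)-\sum_{i\ne1}\big[s_i(s_i-t)-(s_i-z_i)(s_i-z_i-t)\big]\\
&=c(2h-c-t)-\sum_{i\ne1}z_i(2s_i-t)+\sum_{i\ne1}z_i^2\\
&=\sum_{i\ne1}z_i^2+\int_Z d(x)\,dx,
\end{aligned}$$

with $d(x)=2h-c-t-\sum_{i\in I(x)}(2s_i-t)$. We bound $d$ as follows:

(i) if $N(x)=0$, then $d(x)=2s_1+c-t\ge t+c$;

(ii) if $N(x)=1$, then $d(x)\ge 2h-c-2s_1=c$;

(iii) if $N(x)\ge2$, then $d(x)\ge t(N(x)-1)-c$, by (4).

Let $c_0,c_1,c_2$ be the lengths of the parts of $Z$ on which (i), (ii), (iii) apply, so that $c_0+c_1+c_2=c$. Let $u=\int_Z(N(x)-1)^+dx$. Then $u\ge c_2$, and

$$\int_Z d(x)\,dx\ \ge\ tu+tc_0+c(c-c_2)-cc_2. \tag{6}$$

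Furthermore, $y=\int_Z(N(x)-1)\,dx=c_2+(u-c_2)-c_0$, and $0\le c_2<t$. Lemma 2 gives

$$\psi(y)\le c_2(t-c_2)+t(u-c_2)+tc_0=tu+tc_0-c_2^2. \tag{7}$$

Combining (6) and (7), we get

$$D-\psi(y)\ \ge\ \sum_{i\ne1}z_i^2+(c-c_2)^2\ \ge\ 0. \tag{8}$$

Inequality (3) now follows from (5) and the induction hypothesis for $S'$.

If $c>0$, the middle expression in (8) is positive, because either $c_2<c$ or some $z_i$ is positive. Equality in (3) thus forces $c=0$, together with equality for $S'$. In that case $s_1=h$ and the other sides are those of $S'$, so the second statement also follows by induction. □

Let $l_1\ge l_2\ge\dots\ge l_m$ be the sides of all squares produced by CUTSQ on the $n$ items, and let

$$\Lambda=\sum_{i=1}^m l_i=\sum_{j=1}^n\big(w_j+h_j-\gcd(w_j,h_j)\big).$$

**Definition 4.** Given $L$, $0\le L\le\Lambda$, write $L=l_1+\dots+l_k+\delta$ with $0\le\delta<l_{k+1}$ (take $k=m$ and $\delta=0$ if $L=\Lambda$). The *greedy cutting of length $L$* consists of the first $k$ squares and, if $\delta>0$, of a square of side $\delta$ cut from the next one. Its area is

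$$G(L)=l_1^2+\dots+l_k^2+\delta^2.$$

**Theorem 5.** *Let $0\le L\le\Lambda$. Every cutting of length at most $L$ has area at most $G(L)$. Equality holds only if the cutting has the same multiset of sides as the greedy cutting of length $L$.*

**Proof.** Since $G$ is strictly increasing, we may assume that the length is exactly $L$. Let $A$ be the area. Choose $t=l_{k+1}$, or $t=l_m$ if $k=m$, and let $\lambda$ be the sum of the $l_i$ that exceed $t$. All of these occur among $l_1,\dots,l_k$, and the remaining terms of that list equal $t$. Therefore $L-\lambda-\delta$ is a multiple of $t$, and

$$\psi(L-\lambda)=\delta(t-\delta),\qquad \sum_{j=1}^n\Phi_t(w_j,h_j)=\sum_{i=1}^k l_i^2-t(L-\delta).$$

Adding (3) over the items, and using the subadditivity of $\psi$, we obtain

$$A-tL+\delta(t-\delta)\le\sum_{i=1}^k l_i^2-t(L-\delta).$$

This is $A\le G(L)$.

If $A=G(L)$, then (3) is tight for every item. The sides exceeding $t$ are then those of the greedy cutting. The other sides $s\le t$ consequently have the same sum, and the same sum of squares, as in the greedy cutting. Thus

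$$\sum\psi(s)=\sum s(t-s)=\delta(t-\delta)=\psi\Big(\sum s\Big).$$

By the strict inequality in Lemma 2, at most one of them is smaller than $t$. Their sum $L-\lambda$ then determines them. □

For $L\ge\Lambda$ the whole area can be covered, so the problem is solved for every budget.

As an example, take the $70\times60$ item considered in [4]. CUTSQ gives one square of side $60$ and six of side $10$, so $\Lambda=120$. The item can also be cut into five squares, of sides $40,30,30,20,20$. The first three have length $100$ and area $3400$, against $G(100)=4000$. On the other hand, the five squares cover $4200$, while the five largest squares of CUTSQ cover $4000$. The theorem is therefore false if the budget is placed on the number of squares.

**Corollary 6.** *For every cutting, with sides $s_i$, and every $t\ge0$,*

$$\sum_i s_i(s_i-t)^+\le\sum_{i=1}^m l_i(l_i-t)^+. \tag{9}$$

*A complete cutting has length at least $\Lambda$, with equality only if its sides are $l_1,\dots,l_m$.*

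**Proof.** For $t=0$, (9) compares areas. For $t>0$, apply Lemma 3 to the squares of side greater than $t$ in each item, and use $\psi\ge0$. The last statement follows from Theorem 5, since a complete cutting has area $G(\Lambda)$ and $G$ is strictly increasing. □

**Corollary 7.** *Let $\gamma$ be a concave function on $[0,\infty)$ with $\gamma(0)\ge0$. Among all complete cuttings, CUTSQ minimizes $\sum_i s_i\gamma(s_i)$. If $\gamma$ is strictly concave, every minimizer has sides $l_1,\dots,l_m$.*

**Proof.** Given a complete cutting, let $t_0=0$, and let $t_1<\dots<t_r$ be the distinct values among the $s_i$ and the $l_i$. Linear interpolation gives a real number $\beta$ and coefficients $\mu_k\ge0$ such that, at all these points,

$$s\,\gamma(s)=\gamma(0)\,s+\beta s^2-\sum_{k=1}^{r-1}\mu_k\,s(s-t_k)^+.$$

Sum this identity over each of the two cuttings. The terms in $s^2$ agree, and the other terms compare as required by Corollary 6.

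If $\gamma$ is strictly concave, every $\mu_k$ is positive. A minimizer then makes (9) tight at $t_1,\dots,t_{r-1}$, and (9) is also tight at $t_0$ and $t_r$. Both sides of (9) are linear between consecutive points and vanish beyond $t_r$, so they coincide as functions of $t$. This determines the sides, because the slope jumps at $t=x>0$ by $x$ times the multiplicity of $x$. □

Corollaries 6 and 7, with $\gamma(s)=\pm s^{p-1}$ and $\gamma(s)=-s\log s$, show that among complete cuttings CUTSQ is optimal, uniquely up to rearrangement, for each of the following objectives:

(a) minimizing $\sum s_i^p$, for any $1\le p<2$;

(b) maximizing $\sum s_i^p$, for any $p>2$;

(c) minimizing the entropy of the distribution of the area among the squares.

The case $p=4$ bears on the alternative objective mentioned in [4], a high average area. CUTSQ does not maximize the average area of a square. It does maximize the expected area of the square that contains a uniformly random point of the items.

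The restriction $p\ge1$ is sharp. Let $0\le p<1$, and consider an $(h+1)\times h$ item. CUTSQ gives $\sum l_i^p=h^p+h$, whereas Kenyon's tiling [9] gives $O(h^p\log h)$. The ratio of the two values is unbounded.

We stress that the bound $L(q)$ of [4] uses a sharp threshold, which is not an objective of the above type, and we do not claim that CUTSQ maximizes it. In the example, the squares of side at least $20$ have area $3600$ for CUTSQ and $4200$ for the other cutting.

## 3. A lower bound

In [4] only the items are cut. Since CUTSQ is also the best cutting of the bin, the two lists of squares can be compared. Assume, as in [4], that $w_j\le W$ and $h_j\le H$ for all $j$.

**Corollary 8.** *Let $T$ consist of $0$ and of the elements of $E(W,H)$ smaller than $H$. Then*

$$LB_E=\max_{t\in T}\left\lceil\frac{\sum_{j=1}^n\Phi_t(w_j,h_j)}{\Phi_t(W,H)}\right\rceil \tag{10}$$

*is a lower bound for* 2BP|R|F. *No other value $t\in[0,H)$ gives a larger bound, and $LB_E$ can be computed with $O(n\log(H+1))$ arithmetic operations.*

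**Proof.** Consider one bin of a feasible solution, and apply CUTSQ to each item in it. Whatever their orientations, the resulting squares form a cutting of the bin. By (9), the values $\Phi_t(w_j,h_j)$ of these items add up to at most $\Phi_t(W,H)$. Summing over the bins proves validity for every $t\in[0,H)$.

The function $t\mapsto LB_E\cdot\Phi_t(W,H)-\sum_j\Phi_t(w_j,h_j)$ is concave between consecutive points of $T\cup\{H\}$. It is nonnegative on $T$ and zero at $H$. Hence it is nonnegative on $[0,H]$, and no other $t$ improves (10).

Finally, $T$ and each $E(w_j,h_j)$ contain $O(\log(H+1))$ distinct values. Integer division produces them in decreasing order, with their multiplicities. One merge of the two lists, with running sums of $e$ and $e^2$, gives $\Phi_t(w_j,h_j)$ for all $t\in T$. □

The term $t=0$ is the continuous lower bound, so $LB_E$ dominates it. The two coincide when $W=H$.

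For rectangular bins, $LB_E$ can exceed the bound $LB$ defined by Eq. (8) of [4]. Let $W=14$ and $H=9$, and take four square items of sides $9,5,4,2$, whose total area is $126=WH$. In the notation of [4], for every $q\in\{0,\dots,4\}$ the set $S_1$ is empty, $\tilde L=1$, and $S_{23}$ contributes no wasted area. Hence $LB=1$. On the other hand $E(14,9)=\{9,5,4,1,1,1,1\}$, and $t=1$ gives $\lceil106/104\rceil=2$, which is the optimum.

We have not run computational experiments, and we claim no dominance over later bounds such as those of [3,6].

## 4. Networks and arrays

Square tilings correspond to planar networks of unit resistors (Brooks, Smith, Stone and Tutte [2]). Scattered squares allow us to drop planarity.

**Corollary 9.** *Consider a finite connected network of unit resistors, not necessarily planar, whose effective resistance between two distinct terminals is $h/w$, where $w,h$ are positive integers. Apply a potential difference $h$ to the terminals. Then the absolute values $s_i$ of the nonzero edge currents are the sides of a complete cutting of the $w\times h$ rectangle. In particular,*

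$$\sum_i s_i^p\ge\sum_{e\in E(w,h)}e^p\quad(1\le p\le2),\qquad \sum_i s_i^p\le\sum_{e\in E(w,h)}e^p\quad(p\ge2).$$

*For every $w$ and $h$, a series-parallel network attains all these bounds.*

**Proof.** Let the terminals have potentials $h$ and $0$, so that the total current is $w$. The potential decreases along the current, so the flow is acyclic. It thus decomposes into finitely many paths between the terminals, with positive weights adding up to $w$. Partition $[0,w)$ into intervals with these lengths.

For an edge $i$ that carries current, let $X_i$ be the union of the intervals of the paths through it. Let $Y_i$ be the half-open interval between the potentials of its ends. Then $|X_i|=|Y_i|=s_i$ by Ohm's law. Along each path the intervals $Y_i$ partition $[0,h)$. Hence the sets $X_i\times Y_i$ partition the rectangle, and the inequalities follow from Corollaries 6 and 7.

The extremal network is a single edge if $w=h$. If $w>h$, it is an edge in parallel with the network for $(w-h,h)$. If $w<h$, it is an edge in series with the network for $(w,h-w)$. Its currents are the elements of $E(w,h)$. □

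We next consider nonnegative real $h\times w$ arrays with row sums $w$ and column sums $h$. The *Euclidean array* of [5,10] is obtained by drawing the squares of CUTSQ on the array, and writing $e$ in the $e$ diagonal cells of each square of side $e$. The other entries are zero.

**Theorem 10.** *For all positive integers $w,h$ and $k\le wh$, the Euclidean array maximizes the sum of the $k$ largest entries among all nonnegative $h\times w$ arrays with row sums $w$ and column sums $h$. It therefore minimizes the sum of $\gamma(x)$ over the entries $x$, for every concave function $\gamma$ on $[0,\infty)$.*

**Proof.** All the arrays have total $wh$. By the standard characterizations of majorization [8], it is enough to prove that $\sum(x-t)^+\le\Phi_t(w,h)$ for every $t>0$, since the Euclidean array gives equality.

As in [5], we count connected components. Form the bipartite graph on the rows and columns whose edges are the entries greater than $t$. A component with $i$ rows and $j$ columns has at least $i+j-1$ edges, whose entries add up to at most $\min\{iw,jh\}$. Its contribution to $\sum(x-t)^+$ is thus at most

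$$v(i,j)=\min\{iw,jh\}-t(i+j-1).$$

We claim that $\sum v(i,j)\le\Phi_t(w,h)$ for all integers $w,h\ge0$ and every family of nonzero pairs $(i,j)$ of nonnegative integers with sum $(h,w)$. We use induction on $w+h$, and by symmetry we assume $w\ge h$.

If $h\le t$, every term is nonpositive: we have $v(i,j)\le j(h-t)$ when $i\ge1$, and $v(0,j)=-t(j-1)$.

Let $h>t$. If some pair has $j<i$, then another pair has $j'>i'$. Replace the two by $(i,j+1)$ and $(i',j'-1)$. The first value increases by $h-t$, because $(j+1)h\le iw$. The second decreases by at most $h-t$. If the second pair becomes $(0,0)$, we delete it; its former value was $v(0,1)=0$. In either case $\sum v$ does not decrease, while $\sum(i-j)^+$ decreases by one. We may thus assume that $j\ge i$ in all pairs. Then

$$v(i,j)=i(h-t)+v'(i,j-i),$$

where $v'$ is defined as $v$, with $w-h$ in place of $w$. The pairs $(i,j-i)$ are nonzero and have sum $(h,w-h)$. By induction,

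$$\sum v(i,j)\le h(h-t)+\Phi_t(w-h,h)=\Phi_t(w,h).\qquad\square$$

Taking $\gamma(0)=0$ and $\gamma(x)=1$ for $x>0$ recovers the minimum support theorem of [5,10]. Taking $\gamma(x)=-x\log x$ shows that the Euclidean array, divided by $wh$, is a minimum-entropy coupling of the uniform distributions on $h$ and on $w$ points.

Finally, our proofs use the fact that a square is the product of its two projections. We do not know whether Theorem 5 remains true when the squares may be tilted by arbitrary angles.

## References

[1] H. Bass, A vignette of doing mathematics: a meta-cognitive tour of the production of some elementary mathematics, Math. Enthusiast 8 (2011) 3–34.

[2] R.L. Brooks, C.A.B. Smith, A.H. Stone, W.T. Tutte, The dissection of rectangles into squares, Duke Math. J. 7 (1940) 312–340.

[3] F. Clautiaux, A. Jouglet, J. El Hayek, A new lower bound for the non-oriented two-dimensional bin-packing problem, Oper. Res. Lett. 35 (2007) 365–373.

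[4] M. Dell'Amico, S. Martello, D. Vigo, A lower bound for the non-oriented two-dimensional bin packing problem, Discrete Appl. Math. 118 (2002) 13–24.

[5] M.M. Etkind, N. Lev, Support of extremal doubly stochastic arrays, arXiv:2207.08116.

[6] S.P. Fekete, J. Schepers, A general framework for bounds for higher-dimensional orthogonal packing problems, Math. Methods Oper. Res. 60 (2004) 311–329.

[7] R.E. Gomory, E.L. Johnson, Some continuous functions related to corner polyhedra, Math. Programming 3 (1972) 23–85.

[8] G.H. Hardy, J.E. Littlewood, G. Pólya, Inequalities, 2nd Edition, Cambridge University Press, Cambridge, 1952.

[9] R. Kenyon, Tiling a rectangle with the fewest squares, J. Combin. Theory Ser. A 76 (1996) 272–291.

[10] M. Loukaki, Doubly stochastic arrays with small support, Australas. J. Combin. 86 (2023) 136–148.
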